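\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hth}{\widehat\theta_n}
\newcommand{\hG}{\widehat\Gamma_n}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{Sharp Bernstein--von Mises Theory for Calibration-Free Inference in Discrete Unnormalized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DFD-BETEL posterior of Wang, Pati and Bhattacharya combines discrete Fisher divergence with exponentially tilted empirical likelihood. Its Bernstein--von Mises theorem requires more than two moments and a separation condition, which we show to be false for standard count models. We prove a total variation approximation that needs neither separation, nor finite variance, nor a limit law for the estimator. The approximating distribution is an explicit function of the empirical influence values and is in general not Gaussian. Under our regularity conditions, in every fixed dimension, the posterior is asymptotically Gaussian if and only if the estimating function is in the generalized domain of attraction of the normal law. Coverage obeys a dichotomy with the same boundary. Inside that domain, highest posterior density regions of nominal error $\gamma$ have limiting error $\gamma$. Outside it, the upper limit of their error is $\gamma^{o(1)}$ as $\gamma\to0$. For regularly varying tails of index $\alpha\in(1,2)$, we identify the random limiting posterior and show that the error is at least a constant multiple of $\{\log(1/\gamma)\}^{-\alpha}$.
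\end{abstract}

\section{Introduction}

Many models for counts, lattices and networks are specified by masses $q(x;\theta)$ whose sum over the sample space cannot be computed. The discrete Fisher divergence (DFD) of \citet{matsubara} fits such models using only ratios of neighboring masses. \citet{wang} insert the gradient $g$ of the DFD loss into the exponentially tilted empirical likelihood (ETEL) of \citet{schennach} and call the resulting posterior \emph{DFD-BETEL}. Their main result is a Bernstein--von Mises (BvM) theorem with the sandwich covariance. It assumes that $g$ has more than two moments, that the ETEL problem is feasible near the target, and that the log-ETEL drops by a multiple of $n$ away from the target.

These requirements are restrictive because $g$ contains \emph{squared} mass ratios. For a Poisson working model, $g$ is quadratic in the count. Its absolute value then has no exponential moment even for Poisson data, and its variance is infinite whenever the counts lack a fourth moment. We ask what the posterior looks like in such cases, and exactly when its credible regions can be trusted.

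\paragraph{Related literature.}
The separation condition on the log-ETEL is standard. It appears in the BvM theorems of \citet{chib18,chib22} and \citet{kim}. The closest earlier result to ours is that of \citet{yiu}, who treat just-identified, square-integrable estimating functions and bound the ETEL away from the root directly. Our treatment of distant parameter values follows that idea. \citet{tang} obtain nonasymptotic Gaussian approximations for ETEL posteriors built from a loss function, and show that several stationary points produce a Gaussian mixture. All of these theorems assume at least finite variance and give only sufficient conditions. Degenerate behavior of empirical likelihood at false parameter values is studied by \citet{ghosh}.

Infinite variance is better understood for frequentist procedures. \citet{hahn} characterize the generalized domain of attraction of the normal law, and \citet{maller} relates it to vanishing leverage. \citet{ggm} prove that the univariate condition is necessary for the Student statistic to be asymptotically standard normal, and \citet{gg} treat symmetric vectors. For empirical likelihood with infinite variance, see \citet{peng} and \citet{cheng}. \citet{hjort} derive a nonstandard limit by passing to the limit in the convex dual problem, a device we also use. Our random limiting posterior is a counterpart of the random bootstrap limits of \citet{athreya}, \citet{knight} and \citet{hall}.

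\paragraph{Contributions.}
Theorem~\ref{thm:main} approximates the DFD-BETEL posterior in total variation by an explicit distribution, whether or not a central limit theorem holds. Theorem~\ref{thm:iff} gives one condition that is necessary and sufficient both for posterior normality and for calibration. It also shows that no polynomial bound on the coverage error survives when the condition fails. Theorem~1 of \citet{wang} is a special case. Theorem~\ref{thm:stable} identifies the limit under stable tails. Finally, Proposition~\ref{prop:sep} shows that the separation condition fails in the worked example and in every count-data simulation of \citet{wang}.

\section{Methodology}

\paragraph{Problem Formulation.}
The observations $x_1,\ldots,x_n$ are i.i.d.\ with mass function $p_x$ on a countable product space. The working model is proportional to $q(x;\theta)$, with $\theta\in\Theta\subset\R^p$, and need not contain $p_x$. The dimension $p$ is fixed. We write $v\cdot y$ for the inner product and $\|\cdot\|$ for the Euclidean or operator norm.

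\paragraph{Discrete Fisher Divergence.}
Let $x^{j-}$ and $x^{j+}$ be the neighbors of $x$ in coordinate $j$. Finite coordinates are ordered cyclically, and $q$ vanishes at negative counts. Put
\[
R_j(x,\theta)=\frac{q(x^{j-};\theta)}{q(x;\theta)},\qquad
\varphi(x,\theta)=\sum_j\{R_j(x,\theta)^2-2R_j(x^{j+},\theta)\},\qquad g=\nabla_\theta\varphi .
\]
The target $\theta^*$ minimizes $J(\theta)=\E\varphi(x,\theta)$, and the estimator $\hth$ minimizes $\sum_i\varphi(x_i,\theta)$.

\subsection{DFD-BETEL}

Let $a=(a_1,\ldots,a_n)$ be an array in $\R^p$ whose convex hull has the origin in its interior. Define
\[
\lambda(a)=\operatorname*{arg\,min}_{t\in\R^p}\sum_i e^{t\cdot a_i},\qquad
\omega_i=\frac{e^{\lambda(a)\cdot a_i}}{\sum_je^{\lambda(a)\cdot a_j}},\qquad
W(a)=-\sum_i\log(n\omega_i).
\]
The weights minimize $\sum_i\omega_i\log(n\omega_i)$ among probability vectors with $\sum_i\omega_ia_i=0$. For all other arrays set $W(a)=\infty$. Applying a nonsingular matrix to every $a_i$ leaves $W$ unchanged.

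Let $W_n(\theta)$ be the value of $W$ at $a_i=g(x_i,\theta)$. The ETEL is $L(\theta)=n^{-n}e^{-W_n(\theta)}$. Given a prior density $\pi$, the posterior $\Pi_n$ has density proportional to $\pi L$. Its highest posterior density region of level $1-\gamma$ is
\[
H_n(\gamma)=\big\{\theta:\ \Pi_n\{\theta':\pi(\theta')L(\theta')\le\pi(\theta)L(\theta)\}>\gamma\big\}.
\]

\subsection{The Approximating Family}

Put $\psi(s)=e^s-1-s$. Let $\cK$ consist of the functions
\begin{equation}\label{eq:K}
K(t)=\tfrac12t^\top At+\sum_k\psi(t\cdot y_k),\qquad t\in\R^p,
\end{equation}
where $A\succeq0$, $\sum_k\|y_k\|^2<\infty$, and $\Sigma_K:=A+\sum_ky_ky_k^\top$ is positive definite. Each such $K$ is smooth and strictly convex, so $\nabla K$ is injective. Define
\[
\rho_K(u)=\begin{cases}e^{-K(t)}&\text{if }u=\nabla K(t),\\0&\text{if $u$ is not in the range of $\nabla K$.}\end{cases}
\]
Lemma~\ref{lem:family} shows that $0<\int\rho_K<\infty$. Let $Q_K$ be the distribution with density proportional to $\rho_K$. If all $y_k$ vanish, then $Q_K=N(0,A)$. The construction is equivariant: for nonsingular $B$, the image of $Q_K$ under $B$ corresponds to the function $t\mapsto K(B^\top t)$.

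\section{Theoretical Properties}

Write $\xi=g(x,\theta^*)$, $\Gamma=\E\nabla_\theta g(x,\theta^*)$ and $\hG=n^{-1}\sum_i\nabla_\theta g(x_i,\hth)$. The empirical influence values, the sandwich covariance estimate, and the associated function of the form \eqref{eq:K} are
\[
\eta_i=-(n\hG)^{-1}g(x_i,\hth),\qquad
\widehat\Sigma_n=\sum_i\eta_i\eta_i^\top,\qquad
\widehat K_n(t)=\sum_i\psi(t\cdot\eta_i).
\]
The separation condition of \citet{wang} asks that for each $\delta>0$ there be $\epsilon>0$ with
\begin{equation}\label{eq:sep}
\PP\Big\{\inf_{\|\theta-\theta^*\|>\delta}W_n(\theta)\ge W_n(\theta^*)+n\epsilon\Big\}\to1 .
\end{equation}

\begin{assumption}[Identification]\label{a1}
The set $\Theta$ is compact, each $\varphi(x,\cdot)$ is continuous, and $\sup_\Theta|\varphi(x,\cdot)|$ is integrable. The only minimizer of $J$ is an interior point $\theta^*$.
\end{assumption}

\begin{assumption}[Local regularity]\label{a2}
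Each $\varphi(x,\cdot)$ is $C^2$ on a ball $\cN$ around $\theta^*$, and $G(x)=\sup_\cN\|\nabla_\theta g(x,\cdot)\|$ is integrable. At least one of the following holds.
\begin{itemize}
\item[(a)] $\E\sup_\cN\|g(x,\cdot)\|^2<\infty$.
\item[(b)] $\E\|\xi\|^r+\E G^r<\infty$ for some $r\in(4/3,2]$, and $\nabla_\theta g(x,\cdot)$ is Lipschitz on $\cN$ with an integrable constant.
\item[(c)] $\E G^r<\infty$ for some $r\in(1,2]$, and $\xi$ is regularly varying with index $\alpha\in(1,2)$. That is, for some $b_n\to\infty$, the measures $n\PP(\xi/b_n\in\cdot)$ converge weakly outside each ball around the origin to a measure $\nu$ that is homogeneous of degree $-\alpha$. The measure $\nu$ is not concentrated on a hyperplane.
\end{itemize}
\end{assumption}

\begin{assumption}[Nonsingularity]\label{a3}
The matrix $\Gamma$ is invertible, and $\PP(v\cdot\xi=0)<1$ for all $v\ne0$.
\end{assumption}

\begin{assumption}[Prior and global behavior]\label{a4}
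The density $\pi$ is continuous at $\theta^*$, with $\pi(\theta^*)>0$. At least one of the following holds.
\begin{itemize}
\item[(a)] Each $g(x,\cdot)$ is continuous on $\Theta$, $\E\sup_\Theta\|g(x,\cdot)\|^{r'}<\infty$ for some $r'\in(1,2]$, and $\E g(x,\theta)\ne0$ for $\theta\ne\theta^*$.
\item[(b)] Condition \eqref{eq:sep} holds.
\end{itemize}
\end{assumption}

The hypotheses of \citet{wang} imply these assumptions, through alternatives \ref{a2}(a) and \ref{a4}(b). We keep \ref{a4}(b) only for that reason. Some exclusion of other stationary points is unavoidable, in view of the mixture limit of \citet{tang}. We do not assume feasibility of the ETEL problem. Alternative \ref{a2}(b) allows infinite variance, oscillating tails, and different tail weights in different directions.

\begin{theorem}[Generalized Bernstein--von Mises theorem]\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a4}, with probability tending to one $\Pi_n$ is well defined and $\widehat K_n\in\cK$. Moreover,
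\[
\sup_B\big|\Pi_n(\theta-\hth\in B)-Q_{\widehat K_n}(B)\big|\pto0,
\]
where $B$ ranges over the Borel subsets of $\R^p$.
\end{theorem}

The influence values thus determine the whole shape of the posterior. To say when that shape is Gaussian, we use the condition of \citet{hahn},
\begin{equation}\label{eq:G}
\lim_{t\to\infty}\ \sup_{\|v\|=1}\frac{t^2\,\PP(|v\cdot\xi|>t)}{\E\min\{(v\cdot\xi)^2,t^2\}}=0 .
\end{equation}
It describes the generalized domain of attraction of the normal law and is strictly weaker than finite variance. Write
\[
\operatorname{err}(\gamma)=\limsup_{n\to\infty}\PP\{\theta^*\notin H_n(\gamma)\}.
\]

\begin{theorem}[Characterization of normality and calibration]\label{thm:iff}
Under Assumptions~\ref{a1}--\ref{a4}, the following are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{eq:G} holds.
\item[(ii)] $d_{\rm TV}\{\Pi_n,N(\hth,\widehat\Sigma_n)\}\pto0$.
\item[(iii)] $\inf_{\mu,\Sigma}d_{\rm TV}\{\Pi_n,N(\mu,\Sigma)\}\pto0$.
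\item[(iv)] $\PP\{\theta^*\in H_n(\gamma)\}\to1-\gamma$ for every $\gamma\in(0,1)$.
\item[(v)] For some $c>0$, $\operatorname{err}(\gamma)\le\gamma^c$ for arbitrarily small values of $\gamma$.
\end{itemize}
When they hold, equal-tailed credible intervals for $v\cdot\theta$, $v\ne0$, have asymptotically nominal coverage. If $\Delta=\E\xi\xi^\top$ is finite, they hold, and $\widehat\Sigma_n$ may be replaced by $n^{-1}\Gamma^{-1}\Delta\Gamma^{-\top}$ in (ii).
\end{theorem}

The last sentence contains Theorem~1 of \citet{wang}. By (iii), no data-dependent center or covariance restores normality when \eqref{eq:G} fails. By (v), either $\operatorname{err}(\gamma)=\gamma$ for all $\gamma$, or $\operatorname{err}(\gamma)=\gamma^{o(1)}$ as $\gamma\to0$.

The dichotomy comes from exponential tilting. If the rest of the sample already tilts away from an outlier, the outlier receives an exponentially small weight. Its contribution to $W_n(\theta^*)$ is then linear in its size, although such outliers occur with polynomial probability. The main step of the proof, Lemma~\ref{lem:direction}, shows that the tilt points away from any given direction with probability bounded below. No symmetry of $\xi$ is needed.

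\begin{theorem}[Stable tails]\label{thm:stable}
Let Assumptions~\ref{a1}--\ref{a4} hold with alternative \ref{a2}(c). Let $\{y_k\}$ be a Poisson process with intensity $\nu$, and put $K(t)=\sum_k\psi(-t\cdot\Gamma^{-1}y_k)$. The posterior law of $n(\theta-\hth)/b_n$ converges in distribution, in the total variation metric, to $Q_K$, which is almost surely not Gaussian. There is $c>0$ such that, for all sufficiently small $\gamma$,
\[
\liminf_{n\to\infty}\PP\{\theta^*\notin H_n(\gamma)\}\ge c\,\{\log(1/\gamma)\}^{-\alpha}.
\]
\end{theorem}

\paragraph{Comparison with the Separation Condition.}
Removing \eqref{eq:sep} matters even when all moments are finite.

\begin{proposition}[Failure of separation]\label{prop:sep}
Let Assumptions~\ref{a1}--\ref{a3} hold. Suppose there are points $x^k$ with $p_x(x^k)>0$ and
\[
\frac{\inf_{\theta\in\cN}\|g(x^k,\theta)\|}{\log\{2/p_x(x^k)\}}\to\infty .
\]
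Then $n^{-1}\inf_{\|\theta-\theta^*\|=\delta}W_n(\theta)\pto0$ for every sufficiently small $\delta>0$. In particular, \eqref{eq:sep} is false.
\end{proposition}

\section{Examples}

Throughout this section, $\Theta$ is a compact subset of the parameter domain with $\theta^*$ in its interior, and the prior is as in Assumption~\ref{a4}.

\subsection{Poisson Graphical and Conway--Maxwell--Poisson Models}

\citet{wang} simulate from two-node Poisson graphical models and from Conway--Maxwell--Poisson models with dispersion $0.75$ or $1.25$. Take $x^k=(k,0)$ in the first case and $x^k=k$ in the second. In all their settings, including the misspecified ones, $\log\{1/p_x(x^k)\}=O(k\log k)$. For small $\cN$, the derivative of $\varphi(x^k,\cdot)$ in the first parameter has order at least $k^2$ in the first model and $k^{1.4}$ in the second. By Proposition~\ref{prop:sep}, the hypotheses of their theorem cannot all hold.

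Our assumptions hold for both models under correct specification. The tails are superexponential, so the required envelopes have all moments. Summation by parts gives $J(\theta)-J(\theta^*)=\sum_j\E\{R_j(\theta)-R_j(\theta^*)\}^2$, where $x$ is suppressed. In the natural parametrization, $\log R_j$ is affine in $\theta$ wherever $R_j>0$. Hence, for $\theta\ne\theta^*$,
\[
(\theta-\theta^*)\cdot\nabla J(\theta)
=2\sum_j\E\Big[R_j(\theta)\{R_j(\theta)-R_j(\theta^*)\}\log\frac{R_j(\theta)}{R_j(\theta^*)}\Big]>0,
\]
with terms where $R_j=0$ read as zero. There is therefore no other stationary point. Both families are minimal, so $\Gamma=2\sum_j\E\nabla R_j\nabla R_j^\top$ is positive definite. Differentiating $\E_\theta g(x,\theta)=0$ shows that $-\Gamma$ is the covariance of $\xi$ with the sufficient statistic, which gives Assumption~\ref{a3}.

\subsection{Misspecified Poisson Model}

For a Poisson working model and nonconstant counts $X$,
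\[
g(x,\theta)=-\frac{2x^2}{\theta^3}+\frac{2(x+1)}{\theta^2},\qquad
\theta^*=\frac{\E X^2}{\E X+1},\qquad \Gamma=\frac{2(\E X+1)}{(\theta^*)^3},
\]
and $\theta^*$ is the only stationary point. For geometric counts, which form the worked example of \citet{wang}, Proposition~\ref{prop:sep} shows that \eqref{eq:sep} fails. Theorem~\ref{thm:iff} nevertheless confirms the coverage claimed there.

Our results also cover $\PP(X>x)\sim cx^{-\beta}$ for every $\beta>2$, which is the whole range in which $J$ is finite. For $\beta>4$, the posterior is asymptotically Gaussian and calibrated at scale $n^{-1/2}$. For $\beta=4$, alternative \ref{a2}(b) and condition \eqref{eq:G} hold, and the same is true at scale $(\log n/n)^{1/2}$. For $2<\beta<4$, Theorem~\ref{thm:stable} applies with $\alpha=\beta/2$ and scale $n^{2/\beta-1}$.

\section{Conclusion}

The DFD-BETEL posterior has an explicit large-sample form under much weaker conditions than those needed for normality. Its normality and its calibration both hold exactly on the generalized domain of attraction of the normal law. The proofs of Theorems~\ref{thm:main}--\ref{thm:stable} do not use the form of the DFD loss, so they apply to any loss satisfying the assumptions. We give no convergence rates and do not let $p$ grow. Estimating functions that have no moment above $4/3$ and do not satisfy alternative \ref{a2}(c) remain untreated.

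\section*{AI Use Statement}
This paper was written by an AI system. No result relies on numerical computation.

\clearpage
\appendix
\section*{Supplementary Materials}

\section{Theoretical Results and Proofs}

For an array $a$, write $\Sigma_a=\sum_ia_ia_i^\top$ and $K_a(t)=\sum_i\psi(t\cdot a_i)$. Put
\[
\xi_i=g(x_i,\theta^*),\qquad S_n=\sum_{i\le n}\xi_i\xi_i^\top,\qquad z_i=S_n^{-1/2}\xi_i,\qquad W_n^*=W_n(\theta^*),\qquad\lambda_n=\lambda(\xi_1,\ldots,\xi_n).
\]
Each alternative in Assumption~\ref{a2} makes $\sup_\cN\|g(x,\cdot)\|$ integrable. We may therefore differentiate $J$ under the expectation, and $\E\xi=0$. The constants $c,C>0$ may change from line to line. We use two classical results.

\medskip\noindent\textbf{Fact 1} \citep{hahn}. If $\xi$ is centered and not concentrated on a hyperplane, then \eqref{eq:G} holds if and only if $B_n\sum_{i\le n}\xi_i\dto N(0,I)$ for some deterministic matrices $B_n$.

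\medskip\noindent\textbf{Fact 2} (\citealp[Chapter 15]{kallenberg}; \citealp[Chapters VI--VII]{jacod}). For each $n$ in a subsequence, let $\zeta=(\zeta_1,\ldots,\zeta_n)$ be i.i.d.\ with a law depending on $n$, and suppose $\sum_i\zeta_i\dto Y$. Then $Y$ is infinitely divisible. Its L\'evy--It\^o decomposition consists of a constant, a Gaussian term $A^{1/2}Z$, and the compensated sum of an independent Poisson process $\{y_k\}$ with L\'evy measure $\nu$. For every $v$,
\[
n\E\min\{1,(v\cdot\zeta_1)^2\}\to v^\top Av+\int\min\{1,(v\cdot y)^2\}\,d\nu .
\]
Moreover $(\sum_i\zeta_i,\Sigma_\zeta,\sum_i\delta_{\zeta_i})\dto(Y,A+\sum_ky_ky_k^\top,\sum_k\delta_{y_k})$, with the point processes converging away from the origin. Under alternative \ref{a2}(c), this applies to $\zeta_i=\xi_i/b_n$ with $A=0$ \citep[Chapter 7]{resnick}.

\medskip
In Fact 2, $K_\zeta$ also converges, jointly and locally uniformly, to the possibly degenerate function \eqref{eq:K}. To see this, pass to an almost sure representation and write $\psi(s)=s^2/2+O(|s|^3)$. The points with $\|\zeta_i\|\le\epsilon$ contribute $O(\epsilon\operatorname{tr}\Sigma_\zeta)$ to the remainder, and the other points converge.

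\subsection{Deterministic Lemmas}

\begin{lemma}\label{lem:basic}
For every array $a$, the following hold.
\begin{itemize}
\item[(i)] $W(a)\ge\sum_i\log(1+v\cdot a_i)$ whenever $\min_iv\cdot a_i>-1$.
\item[(ii)] $\|\sum_ia_i\|\le\{2W(a)+1\}\|\Sigma_a\|^{1/2}$.
\item[(iii)] If $W(a)<\infty$ and $s_i=\log(n\omega_i)$, then $\|s\|\le W(a)+1$ and $\max_i|\lambda(a)\cdot a_i|\le2W(a)+2$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $W(a)<\infty$. The numbers $n\omega_i(1+v\cdot a_i)$ have mean one, so their product is at most one. This is (i). For (ii), take $v$ parallel to $\sum_ia_i$ with $\|v\|=\frac12\|\Sigma_a\|^{-1/2}$, and use $\log(1+b)\ge b-b^2$ for $|b|\le\frac12$.

Since $\sum_i(e^{s_i}-1)=0$, we have $W(a)=\sum_i\psi(s_i)$. The ratio $\psi(s)/s^2=\int_0^1(1-b)e^{bs}\,db$ is increasing. Hence $W(a)\ge\psi(-\|s\|)\ge\|s\|-1$. Finally, the moment constraint gives $\lambda(a)\cdot a_i=\sum_j\omega_j(s_i-s_j)$.
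\end{proof}

For $M\ge1$, let $\cK_M=\{K\in\cK:M^{-1}I\preceq\Sigma_K\preceq MI\}$, with the topology of locally uniform convergence.

\begin{lemma}\label{lem:family}
For each $M\ge1$, the following hold.
\begin{itemize}
\item[(i)] $\cK_M$ is compact.
\item[(ii)] The map $(K,u)\mapsto\rho_K(u)$ is continuous on $\cK_M\times\R^p$, and $\rho_K(u)\le\exp\{\frac14-\|u\|/(2\sqrt M)\}$. On $\cK_M$, the integral $\int\rho_K$ is bounded away from zero and $K\mapsto Q_K$ is continuous in total variation.
\item[(iii)] As $n\to\infty$, $e^{-W(a)}-\rho_{K_a}(-\sum_ia_i)\to0$ uniformly over arrays of length $n$ with $K_a\in\cK_M$ and $\|\sum_ia_i\|\le M$.
\item[(iv)] $Q_K$ is Gaussian only if all $y_k$ in \eqref{eq:K} vanish.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Order the points by decreasing norm, padding with zeros, so that $\|y_k\|^2\le pM/k$. Any sequence in $\cK_M$ has a subsequence along which $\Sigma_K$ and each $y_k$ converge. In
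\[
K(t)=\tfrac12t^\top\Sigma_Kt+\sum_k\{\psi(t\cdot y_k)-\tfrac12(t\cdot y_k)^2\},
\]
the $k$th term is $O(k^{-3/2})$ uniformly for bounded $t$, so we may pass to the limit termwise. By Fatou's lemma, $\Sigma_K-\sum_ky_ky_k^\top\succeq0$ in the limit.

(ii) The monotonicity of $\psi(s)/s^2$ gives, as in Lemma~\ref{lem:basic},
\begin{equation}\label{eq:coercive}
K(t)\ge(t^\top\Sigma_Kt)^{1/2}-1\ge\|t\|/\sqrt M-1 .
\end{equation}
Let $K_n\to K$ and $u_n\to u$. Put $f_n(t)=K_n(t)-t\cdot u_n$ and $f(t)=K(t)-t\cdot u$. If $u=\nabla K(t_0)$, then $t_0$ is the unique minimizer of $f$. By convexity, $f_n$ eventually has a minimizer $t_n$, and $t_n\to t_0$. Thus $\rho_{K_n}(u_n)\to\rho_K(u)$. Otherwise $f$ has no minimizer, so the minimizers $t_n$, where they exist, tend to infinity. Then $\rho_{K_n}(u_n)\to0=\rho_K(u)$ by \eqref{eq:coercive}.

For $|b|\le\frac12$, we have $\sup_s\{b(e^s-1)-\psi(s)\}=-b-\log(1-b)\le b^2$. Take $\|v\|=1/(2\sqrt M)$, apply this with $b=v\cdot y_k$, and use $v^\top At\le\frac12t^\top At+v^\top Av$. We obtain $v\cdot\nabla K(t)\le K(t)+\frac14$, which gives the bound on $\rho_K$. The remaining claims follow from dominated convergence, compactness and $\rho_K(0)=1$.

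(iii) By compactness, it suffices to treat sequences with $K_a\to K$ and $u_n=-\sum_ia_i\to u$. Here $f_n(t)=\sum_i(e^{t\cdot a_i}-1)$. Since the $a_i$ span $\R^p$, this function has a minimizer $t_n$ exactly when $W(a)<\infty$. If $u=\nabla K(t_0)$, then $t_n\to t_0$ and
\[
W(a)=t_n\cdot u_n+n\log\{1+f_n(t_n)/n\}\to t_0\cdot u+f(t_0)=K(t_0).
\]
Otherwise the $t_n$, where they exist, tend to infinity. As $s_i-t_n\cdot a_i$ does not depend on $i$,
\[
\|s\|^2\ge t_n^\top(\Sigma_a-u_nu_n^\top/n)t_n\to\infty .
\]
Lemma~\ref{lem:basic}(iii) gives $W(a)\to\infty$. In both cases $e^{-W(a)}\to\rho_K(u)$, and (ii) completes the argument.

(iv) The function $\rho_K$ is continuous and attains its maximum value one at the origin. If $Q_K$ is Gaussian, it follows that $\rho_K(u)=\exp(-u^\top Hu/2)$ with $H\succ0$. Then $K\ge c\|\nabla K\|^2$, so $\sqrt K$ is Lipschitz and $K(t)=O(\|t\|^2)$. A nonzero $y_k$ would make $K$ grow exponentially along $y_k$.
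\end{proof}

\subsection{Proof of the Generalized Bernstein--von Mises Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar g_n(\theta)=n^{-1}\sum_ig(x_i,\theta)$ and $\Gamma_n=\nabla\bar g_n$. Let $\sigma$ be the least singular value of $\Gamma$. By the uniform law of large numbers, $\hth\pto\theta^*$, and $\Gamma_n$ converges uniformly near $\theta^*$ to a continuous function. Shrink $\cN$ to a closed ball in the interior of $\Theta$ on which $\pi$ is bounded and, with probability tending to one,
\begin{equation}\label{eq:Gam}
\sup_{\cN}\|\Gamma_n-\Gamma\|\le\sigma/2 .
\end{equation}
Then $\|\bar g_n(\theta)-\bar g_n(\theta')\|\ge\sigma\|\theta-\theta'\|/2$ on $\cN$. We work on the event, of probability tending to one, that \eqref{eq:Gam} holds, $\hth\in\cN$, $\bar g_n(\hth)=0$ and $S_n\succ0$.

\emph{Step 1: scales.} Put
\[
m_n=\lambda_{\min}(S_n)^{1/2},\qquad d_n=\|S_n\|^{1/2}+\Big\|\sum_i\xi_i\Big\|,\qquad
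\epsilon_n=\frac{d_n}{nm_n}\Big\{\sum_iG(x_i)^2\Big\}^{1/2}.
\]
Truncation and Assumption~\ref{a3} give $m_n^{-1}=O_p(n^{-1/2})$. For i.i.d.\ integrable $V_i$, we have $\sum_iV_i^2\le\max_i|V_i|\sum_i|V_i|=o_p(n^2)$. In particular $d_n=o_p(n)$. If $\E|V_1|^r<\infty$ with $r\in(1,2]$, then $(\sum_iV_i^2)^{1/2}\le(\sum_i|V_i|^r)^{1/r}=O_p(n^{1/r})$. Also $\sum_i(V_i-\E V_i)=O_p(n^{1/r})$, by the von Bahr--Esseen inequality. The three alternatives of Assumption~\ref{a2} therefore give:
\begin{itemize}
\item[(a)] $d_n/m_n=O_p(1)$ and $\epsilon_n=o_p(1)$.
\item[(b)] $d_n=O_p(n^{1/r})$ and $\epsilon_n+d_n^2/(nm_n)=O_p(n^{-\kappa})$, with $\kappa=3/2-2/r>0$.
\item[(c)] $d_n/m_n=O_p(1)$ and $\epsilon_n=O_p(n^{-\kappa})$, with $\kappa=1-1/r>0$.
\end{itemize}
In (c) we used Fact 2. The limit $\sum_ky_ky_k^\top$ is almost surely positive definite, because $\nu$ gives infinite mass to arbitrarily narrow cones around $p$ independent directions.

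\emph{Step 2: local coordinates.} Define
\[
a_i(\theta)=S_n^{-1/2}g(x_i,\theta),\qquad U=-\sum_ia_i(\theta),\qquad u=-nS_n^{-1/2}\hG(\theta-\hth),
\]
and $\mu=\min(\|u\|,\|U\|)$. By \eqref{eq:Gam}, $\|\hth-\theta^*\|\le Cd_n/n$, and $\|\theta-\hth\|\le Cd_n\mu/n$ on $\cN$. Thus, for $\theta\in\cN$,
\begin{align}
\Big\{\sum_i\|a_i(\theta)-z_i\|^2\Big\}^{1/2}&\le C\epsilon_n(1+\mu),\label{eq:pert}\\
\|U-u\|&\le C\frac{d_n}{m_n}\,\mu\sup_{\theta'\in[\hth,\theta]}\|\Gamma_n(\theta')-\hG\|.\label{eq:lin}
\end{align}
In (a) and (c), the right side of \eqref{eq:lin} is $O_p(1)\mu$ uniformly on $\cN$, and is $o_p(1)$ uniformly for bounded $\mu$. In (b), the Lipschitz condition makes it $O_p(n^{-\kappa})\mu^2$ uniformly on $\cN$.

The posterior density of $u$ is proportional to
\[
k_n(u)=\pi(\theta)e^{-W_n(\theta)}/\pi(\theta^*),
\]
which we set to zero for $\theta\notin\Theta$. Fix $M$. Uniformly over $\|u\|\le M$, we have $\theta\pto\theta^*$ and $U-u\pto0$. Since $\Sigma_z=I$, \eqref{eq:pert} gives $\Sigma_{a(\theta)}\pto I$. It also gives $K_{a(\theta)}-K_z\pto0$ locally uniformly, by Cauchy--Schwarz and the bound $|\psi(s)-\psi(s')|\le C(|s|+|s'|)|s-s'|$ on bounded sets. Lemma~\ref{lem:family}(i)--(iii) now yields
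\begin{equation}\label{eq:local}
\sup_{\|u\|\le M}|k_n(u)-\rho_{K_z}(u)|\pto0 .
\end{equation}

\emph{Step 3: tails.} Lemma~\ref{lem:basic}(ii) gives $\|U\|\le\{2W_n(\theta)+1\}\|\Sigma_{a(\theta)}\|^{1/2}$. In (a), $\sup_\cN\|\Sigma_{a(\theta)}\|=O_p(1)$, and $\|u\|\le O_p(1)\|U\|$ by \eqref{eq:lin}. In (b) and (c), \eqref{eq:pert} and \eqref{eq:lin} give
\[
\|\Sigma_{a(\theta)}\|^{1/2}\le O_p(1)(1+n^{-\kappa}\|U\|),\qquad
\min(\|u\|,n^\kappa)\le O_p(1)\min(\|U\|,n^\kappa).
\]
Taking $\kappa=1$ in (a), we obtain in every case
\begin{equation}\label{eq:tail}
\min(\|u\|,n^\kappa)\le O_p(1)\{W_n(\theta)+1\}\quad\text{uniformly on }\cN .
\end{equation}

On $\Theta\setminus\cN$, there is $\kappa'>0$ such that $\inf W_n\ge n^{\kappa'}$ with probability tending to one. Under Assumption~\ref{a4}(b) this is immediate. Under \ref{a4}(a) it follows from Lemma~\ref{lem:basic}(ii). Indeed, $\|\bar g_n\|$ is then bounded away from zero on $\Theta\setminus\cN$ with probability tending to one, while $\{\sum_i\sup_\Theta\|g(x_i,\cdot)\|^2\}^{1/2}=O_p(n^{1/r'})$.

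The Jacobian of $\theta\mapsto u$ is $O_p(n^{p/2})$, and $\pi$ is integrable. Hence the region where $\theta\notin\cN$ or $\|u\|>n^\kappa$ contributes $o_p(1)$ to $\int k_n$. On the remaining region, \eqref{eq:tail} gives $k_n(u)\le C\exp(-\|u\|/C_n)$ with $C_n=O_p(1)$. Combine this with \eqref{eq:local} and the bound in Lemma~\ref{lem:family}(ii). Letting $n\to\infty$ and then $M\to\infty$ gives
\begin{equation}\label{eq:key}
\int_{\R^p}|k_n-\rho_{K_z}|\pto0 .
\end{equation}

Since $\int\rho_{K_z}$ is bounded below, the posterior law of $u$ is within $o_p(1)$ of $Q_{K_z}$ in total variation. By Step 2 at $u=0$ and Lemma~\ref{lem:family}, we may replace $z$ by $a(\hth)$. The matrix $-(n\hG)^{-1}S_n^{1/2}$ maps $u$ to $\theta-\hth$ and $a_i(\hth)$ to $\eta_i$. Equivariance completes the proof.
\end{proof}

We record a consequence for coverage. The event $\theta^*\notin H_n(\gamma)$ is the event $P_n\le\gamma$, where
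\[
P_n=\int k_n\mathbf 1\{k_n\le e^{-W_n^*}\}\Big/\int k_n .
\]
Fix $\ell>0$. On $\{W_n^*>\ell\}$, \eqref{eq:key} bounds the numerator by
\[
\int\min(k_n,e^{-\ell})\le e^{-\ell/2}\int\rho_{K_z}^{1/2}+o_p(1).
\]
By Lemma~\ref{lem:family}(ii), there is a constant $C_0$, depending only on $p$, such that
\begin{equation}\label{eq:cover}
\PP\{\theta^*\notin H_n(C_0e^{-\ell/2})\}\ge\PP(W_n^*>\ell)-o(1).
\end{equation}

\subsection{The Effect of One Outlier}

Put $T(\ell)=\limsup_n\PP(W_n^*>\ell)$, and consider the condition
\begin{equation}\label{eq:E}
\text{for some $c>0$,}\quad T(\ell)\le e^{-c\ell}\ \text{ for arbitrarily large values of }\ell .
\end{equation}
Since $T$ is nonincreasing, \eqref{eq:E} implies $W_n^*=O_p(1)$.

\begin{lemma}\label{lem:direction}
Suppose that \eqref{eq:E} or alternative \ref{a2}(c) holds. There is $c_0\in(0,1)$ such that, for all large $n$ and all $y\ne0$,
\begin{equation}\label{eq:direction}
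\PP\{W_n^*<\infty,\ \lambda_n\cdot y\le-c_0\|S_n^{-1/2}y\|\}\ge c_0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Along a subsequence, \eqref{eq:direction} then fails for some vectors $y=e_n$ with constants tending to zero. We pass to further subsequences freely. Steps 1 and 2 assume \eqref{eq:E}.

\emph{Step 1: a nondegenerate limit.} By Assumption~\ref{a3}, for large $n$ the set
\[
D_n=\big\{v:n\E\min\{1,(v\cdot\xi)^2\}\le1\big\}
\]
is a compact neighborhood of the origin. Choose $B_n$ to maximize $|\det B_n|$ among matrices with rows in $D_n$, and put $\zeta_i=B_n\xi_i$. Replacing the $j$th row by $v^\top B_n$ multiplies the determinant by $v_j$. Therefore
\begin{equation}\label{eq:norm}
n\E\min(1,\|\zeta_1\|^2)\le p,\qquad n\E\min\{1,(v\cdot\zeta_1)^2\}>1\quad\text{if }\max_j|v_j|>1 .
\end{equation}

We claim that $\max_i\|\zeta_i\|=O_p(1)$. Otherwise, along a subsequence, $n\PP(\|\zeta_1\|>M_n)\ge b>0$ for some $M_n\to\infty$. Let $E_n$ be the event that $\|\zeta_n\|>M_n$ and $\max_{i<n}\|\zeta_i\|\le1$. By \eqref{eq:norm}, the second requirement has probability at least $e^{-p}/2$ for large $n$. Conditionally on $E_n$, both $W_{n-1}^*$ and $\sum_{i<n}\|\zeta_i\|^2$ are thus $O_p(1)$. So is $\sum_{i<n}\zeta_i$, by Lemma~\ref{lem:basic}(ii).

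If $W_n^*\le\ell$, the log-weights satisfy $\|s\|\le\ell+1$, and the constraint
\[
e^{s_n}\zeta_n=-\sum_{i<n}\zeta_i-\sum_{i<n}(e^{s_i}-1)\zeta_i
\]
bounds $\|\zeta_n\|$ by a quantity that is conditionally $O_p(1)$. Hence $\PP(W_n^*>\ell\mid E_n)\to1$. Summing over the $n$ disjoint positions of the large observation gives $T(\ell)\ge be^{-p}/2$ for all $\ell$. This contradicts \eqref{eq:E} and proves the claim.

Now \eqref{eq:norm} gives $\sum_i\|\zeta_i\|^2=O_p(1)$, and Lemma~\ref{lem:basic}(ii) gives $\sum_i\zeta_i=O_p(1)$. Fact 2 applies along a subsequence, and we use its notation. By \eqref{eq:norm}, the range of $A$ and the support of $\nu$ together span $\R^p$.

\emph{Step 2: directions of finite variation.} Define the subspace
\[
V=\Big\{v:Av=0,\ \int\min(1,|v\cdot y|)\,d\nu<\infty\Big\}.
\]
We show that $\nu(v\cdot y<0)>0$ for every nonzero $v\in V$. Suppose this fails for $v$. Then $v\cdot Y=d+\sum_kv\cdot y_k$ for a constant $d$. The summands are nonnegative, and $\nu(v\cdot y>0)>0$ by Step 1.

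Apply Lemma~\ref{lem:basic}(i) with the vector $\tau v$, $\tau\in\R$. Pass to the limit by a second-order expansion of the logarithm, as was done for $\psi$ after Fact 2. This gives
\begin{equation}\label{eq:ELlimit}
T(\ell)\ge\PP\Big\{\inf_k\tau v\cdot y_k\ge-\tfrac12,\ \ \tau d+\sum_k\log(1+\tau v\cdot y_k)>\ell\Big\}.
\end{equation}
If $d\ge0$, letting $\tau\to\infty$ bounds $T(\ell)$ below by a positive constant that does not depend on $\ell$.

If $d<0$, take $\epsilon=|d|/(5\ell)$ and $\tau=-1/(2\epsilon)$. Since $v\in V$, we have $\nu(v\cdot y>\epsilon)=o(1/\epsilon)$. Thus no $v\cdot y_k$ exceeds $\epsilon$ with probability $e^{-o(\ell)}$. Independently, for large $\ell$, the terms $v\cdot y_k\le\epsilon$ sum to at most $|d|/4$ with probability at least $\frac12$. Recall that $\log(1-b)\ge-2b$ on $[0,\frac12]$. On both events, the second expression in \eqref{eq:ELlimit} is therefore at least $|d|/(4\epsilon)>\ell$. Hence $T(\ell)\ge e^{-o(\ell)}$. Both cases contradict \eqref{eq:E}.

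It follows that the orthogonal projection of $\operatorname{supp}\nu$ on $V$ generates $V$ as a convex cone. We can therefore choose finitely many $y^j\in\operatorname{supp}\nu\setminus\{0\}$ and numbers $\beta_j>0$ such that
\begin{equation}\label{eq:span}
\text{the projections of the $y^j$ span $V$},\qquad\sum_j\beta_jy^j\in V^\perp .
\end{equation}

Under alternative \ref{a2}(c), take instead $B_n=I/b_n$. The support of $\nu$ spans $\R^p$ by assumption, and $V=\{0\}$ because $\alpha>1$. Then \eqref{eq:span} holds with the empty family. The remaining steps cover both cases.

\emph{Step 3: the support of the limiting dual objective.} The convex function $F_n(t)=\sum_i(e^{t\cdot\zeta_i}-1)$ converges in distribution to
\[
F(t)=t\cdot Y+\tfrac12t^\top At+\sum_k\psi(t\cdot y_k).
\]
Let $\cF$ be the support of the law of $F$ under locally uniform convergence. With positive probability $A+\sum_ky_ky_k^\top\succ0$, so $\cF$ contains a smooth, strictly convex function $f_0$. We claim that $\cF$ is closed under addition of the functions
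\begin{equation}\label{eq:ops}
t\mapsto e^{t\cdot y}-1\quad(y\in\operatorname{supp}\nu\setminus\{0\}),\qquad t\mapsto t\cdot w\quad(w\in V^\perp).
\end{equation}
The argument follows the usual analysis of supports of infinitely divisible laws \citep[Section 24]{sato}. It suffices to express the law of each translate of $F$ as a weak limit of laws that are absolutely continuous with respect to the law of $F$. Such a limit is carried by the closed set $\cF$.

For the first function, add to the Poisson process an independent point drawn from $\nu$ conditioned on a small ball around $y$. This change is absolutely continuous. Now shrink the ball.

For the second, fix $\epsilon>0$ and consider the vectors $A^{1/2}z+\int yh(y)\,d\nu$. Here $z\in\R^p$, $|h|\le1$, and $h$ vanishes near the origin and outside $\{\|y\|\le\epsilon\}$. These vectors form a convex set that contains $0$ and whose support function is infinite off $V$. By the separation theorem, its closure contains $V^\perp$. Choose $(z,h)$ giving a vector within $\epsilon$ of $w$.

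Shift $Z$ by $z$ and change the intensity to $(1+h)\nu$. This change is absolutely continuous, since $h$ vanishes outside a set of finite $\nu$-measure. Under either intensity, consider the points with $\|y_k\|\le\epsilon$. Their sum, compensated by that intensity, has second moment $O(\int_{\|y\|\le\epsilon}\|y\|^2d\nu)$. Their squared norms have an expected sum of the same order. This integral tends to zero with $\epsilon$. The modified law of $F$ therefore converges to the law of $F(t)+t\cdot w$, which proves the claim.

\emph{Step 4: placing the minimizer.} Rescale $e_n$ so that $B_ne_n$ is a unit vector. We may assume that $B_ne_n\to e$. Put $t_0=-2e$. By \eqref{eq:span}, there are real $\tau_j$ with $\nabla f_0(t_0)+\sum_j\tau_jy^j\in V^\perp$. For large $M$, put
\[
n_j=\big\lceil(\tau_j+M\beta_j)e^{-t_0\cdot y^j}\big\rceil\ge0,\qquad
w=-\nabla f_0(t_0)-\sum_j(\tau_j+M\beta_j)y^j\in V^\perp .
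\]
By \eqref{eq:ops}, the function $f(t)=f_0(t)+\sum_jn_j(e^{t\cdot y^j}-1)+t\cdot w$ lies in $\cF$. Write $n_je^{t_0\cdot y^j}=\tau_j+M\beta_j+r_j$, where $r_j$ is bounded in $M$. For $\|v\|=1$,
\begin{align*}
f(t_0+v)-f(t_0)={}&\{f_0(t_0+v)-f_0(t_0)-v\cdot\nabla f_0(t_0)\}\\
&+\sum_j\{n_je^{t_0\cdot y^j}\psi(v\cdot y^j)+r_j\,v\cdot y^j\}.
\end{align*}
The first term has a positive minimum over the unit sphere. Since $\psi(v\cdot y^j)\ge c(v\cdot y^j)^2$, each summand is at least $-C/M$. Hence $f(t_0)<\min_{\|v\|=1}f(t_0+v)$ for large $M$.

This is an open condition, so $F$ satisfies it with positive probability. It forces $A+\sum_ky_ky_k^\top\succ0$, because $F$ is affine along any null vector of that matrix. By the portmanteau theorem, there is $c_1>0$ such that, for large $n$ and with probability at least $c_1$,
\[
F_n(t_0)<\min_{\|v\|=1}F_n(t_0+v),\qquad B_nS_nB_n^\top\succ c_1I .
\]
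On this event $W_n^*<\infty$, and the minimizer $t_n$ of $F_n$ is within distance one of $-2e$. Thus, for large $n$,
\[
\lambda_n\cdot e_n=t_n\cdot B_ne_n\le-\tfrac12,\qquad\|S_n^{-1/2}e_n\|\le c_1^{-1/2}.
\]
This contradicts the choice of $e_n$.
\end{proof}

\begin{lemma}\label{lem:outlier}
Suppose \eqref{eq:direction} holds at sample size $n$ for all $y\neq0$. Let $M>0$, let $E\subset\R^p\setminus\{0\}$ be Borel, and put $q=\PP(\xi\in E)$. Assume that $nq\le c_0/4$ and that $\PP(S_n\succ0,\ \|S_n^{-1/2}y\|<M)\le c_0/4$ for all $y\in E$. Then
\[
\PP(W_{n+1}^*\ge c_0M/2-1)\ge c_0(n+1)q/2 .
\]
\end{lemma}

\begin{proof}
Condition on $\xi_{n+1}=y\in E$. With probability at least $c_0/2$, none of $\xi_1,\ldots,\xi_n$ lies in $E$, $W_n^*<\infty$, and $\lambda_n\cdot y\le-c_0M$. On this event $\lambda_{n+1}$ exists. With $D(t)=\sum_{i\le n}e^{t\cdot\xi_i}$,
\[
D(\lambda_{n+1})+e^{\lambda_{n+1}\cdot y}\le D(\lambda_n)+e^{\lambda_n\cdot y},\qquad D(\lambda_{n+1})\ge D(\lambda_n).
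\]
Hence $\lambda_{n+1}\cdot y\le-c_0M$, and Lemma~\ref{lem:basic}(iii) gives $W_{n+1}^*\ge c_0M/2-1$. Sum over the $n+1$ disjoint choices of the unique observation in $E$.
\end{proof}

\subsection{Proofs of the Characterization and the Stable Limit}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(v) are immediate.

\emph{(i) implies (ii) and (iv).} Facts 1 and 2 give $B_n\sum_i\xi_i\dto N(0,I)$, $B_nS_nB_n^\top\pto I$ and $\max_i\|B_n\xi_i\|\pto0$. Thus $\max_i\|z_i\|\pto0$ and $\|\sum_iz_i\|^2\dto\chi_p^2$. It follows that $K_z(t)\pto\|t\|^2/2$ locally uniformly, and \eqref{eq:key} becomes
\begin{equation}\label{eq:gauss}
\int|k_n(u)-e^{-\|u\|^2/2}|\,du\pto0 .
\end{equation}
In the coordinate $u$, the law $N(\hth,\widehat\Sigma_n)$ is $N(0,\Sigma_{a(\hth)})$, and $\Sigma_{a(\hth)}\pto I$. This proves (ii).

Lemma~\ref{lem:family} gives $2W_n^*=\|\sum_iz_i\|^2+o_p(1)$. By \eqref{eq:gauss}, the posterior law of $-2\log k_n(u)$ converges weakly in probability to $\chi^2_p$. The limiting distribution function $F_{\chi^2_p}$ is continuous, so the distribution functions converge uniformly. Therefore $P_n=1-F_{\chi_p^2}(2W_n^*)+o_p(1)$ is asymptotically uniform, which is (iv).

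\emph{The two supplementary claims.} If $\Delta$ is finite, the central limit theorem and Fact 1 give \eqref{eq:G}. Also $S_n/n\pto\Delta$, so $n\widehat\Sigma_n\pto\Gamma^{-1}\Delta\Gamma^{-\top}$.

For the intervals, \eqref{eq:lin} at $\theta^*$ gives $nS_n^{-1/2}\hG(\hth-\theta^*)=-\sum_iz_i+o_p(1)$. Moreover $(d_n/m_n)\|\hG-\Gamma\|\pto0$; under alternative (b) this uses $\|\hG-\Gamma\|=O_p(n^{1/r-1})$. Hence, with $w=\Gamma^{-\top}v$,
\[
\frac{v\cdot(\hth-\theta^*)}{(v^\top\widehat\Sigma_nv)^{1/2}}
=-\frac{w\cdot\sum_i\xi_i}{(w^\top S_nw)^{1/2}}+o_p(1)\dto N(0,1).
\]
The convergence follows by projecting $B_n\sum_i\xi_i$ on the deterministic direction $B_n^{-\top}w$. Together with (ii), this gives nominal coverage.

\emph{A consequence of the failure of (i).} If \eqref{eq:G} fails, there are $c_*\in(0,1]$ and vectors $v_k\to0$ with
\[
q_k:=\PP(|v_k\cdot\xi|>1)\ge c_*\E\min\{1,(v_k\cdot\xi)^2\}>0,\qquad q_k\to0 .
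\]
Let $\delta>0$, $M>1$ and $n=\lfloor\delta/q_k\rfloor$. Markov's inequality for $\sum_{i\le n}\min\{1,(v_k\cdot\xi_i)^2\}$ gives
\begin{equation}\label{eq:markov}
\PP(v_k^\top S_nv_k>M^{-2})\le\delta M^2/c_* .
\end{equation}

\emph{(iii) implies (i).} The total variation distance from $Q_K$ to the Gaussian family is continuous in $K$ on the compact set $\cK_1$. Limits of Gaussian laws are Gaussian, so by Lemma~\ref{lem:family}(iv) this distance vanishes only at $K(t)=\|t\|^2/2$. Thus (iii) and \eqref{eq:key} force $K_z(t)\pto\|t\|^2/2$ locally uniformly. For each $M$, with probability tending to one,
\[
\psi(M\max_i\|z_i\|)\le\sup_{\|t\|=M}K_z(t)\le M^2 .
\]
Since $M$ is arbitrary, $\max_i\|z_i\|\pto0$.

The remaining step is known \citep{maller}, and we include the short argument. If (i) fails, use \eqref{eq:markov} with $M=2$ and $\delta=c_*/8$. In a sample of size $n+1$, with probability at least $(n+1)q_k/2\ge\delta/2$, one $(v_k\cdot\xi_i)^2$ exceeds one and the others sum to at most $\frac14$. That observation has $\|z_i\|^2\ge\frac45$, a contradiction.

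\emph{(v) implies (i).} By \eqref{eq:cover}, $T(\ell)\le\operatorname{err}(C_0e^{-\ell/2})$. So (v) implies \eqref{eq:E}, and Lemma~\ref{lem:direction} applies. Suppose that (i) fails. For $M>1$, take $\delta=c_0c_*/(4M^2)$, $n=\lfloor\delta/q_k\rfloor$ and $E=\{y:|v_k\cdot y|>1\}$. For $y\in E$ and $S_n\succ0$,
\[
1<(v_k^\top S_nv_k)^{1/2}\|S_n^{-1/2}y\| .
\]
Thus \eqref{eq:markov} verifies the hypotheses of Lemma~\ref{lem:outlier} for all large $k$. We obtain
\[
T(c_0M/2-2)\ge c_0^2c_*/(8M^2)\qquad\text{for all }M>1,
\]
which contradicts \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By \eqref{eq:key} and equivariance, the posterior law of $n(\theta-\hth)/b_n$ is within $o_p(1)$ of $Q_{K_a}$, where $a_i=-\hG^{-1}\xi_i/b_n$. Fact 2 gives $(K_a,\Sigma_a)\dto(K,\Sigma_K)$, and $\Sigma_K\succ0$ almost surely. An almost sure representation and Lemma~\ref{lem:family}(ii) give the convergence. The limit is not Gaussian by Lemma~\ref{lem:family}(iv).

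Let $c_0$ be as in Lemma~\ref{lem:direction}. Choose $C$ with $\PP(\|S_n\|^{1/2}>Cb_n)\le c_0/4$ for large $n$, and put $E=\{\|y\|>CMb_n\}$. Then $n\PP(\xi\in E)\to cM^{-\alpha}$ with $c>0$. For each large $M$, Lemma~\ref{lem:outlier} applies for all large $n$. Hence $\liminf_n\PP(W_n^*>\ell)\ge c\ell^{-\alpha}$ for large $\ell$. Now use \eqref{eq:cover} with $\ell=2\log(C_0/\gamma)$.
\end{proof}

\subsection{Proof of the Failure of Separation}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
By Assumption~\ref{a3} and $\E\xi=0$, there are atoms $x_{(0)},\ldots,x_{(p)}$ of $p_x$ at which the values of $g(\cdot,\theta^*)$ are affinely independent. Take $\delta$ so small that they remain affinely independent throughout $D=\{\|\theta-\theta^*\|\le\delta\}$ and that \eqref{eq:Gam} applies on $D$. Fix a large $k$ and put $\mu_k=\inf_D\|g(x^k,\cdot)\|>0$. Below, $C$ does not depend on $k$.

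With probability tending to one, $x^k$ and each $x_{(j)}$ occur with relative frequency at least half their probability, $\sup_D\|\bar g_n\|\le C$, and
\[
\|\bar g_n(\theta)-\Gamma(\theta-\theta^*)\|<\sigma\delta\qquad(\theta\in\partial D).
\]
The Brouwer degree of $\bar g_n$ on $D$ at the origin is then $\pm1$. The degree of $g(x^k,\cdot)$ is zero, since it does not vanish on $D$. By homotopy invariance, there are $\tau\in(0,1)$ and $\theta\in\partial D$ with
\[
(1-\tau)\bar g_n(\theta)+\tau g(x^k,\theta)=0 .
\]
In particular, $\tau\le C/\mu_k$.

Give mass $1-\tau$ to the uniform distribution on all observations and mass $\tau$ to the uniform distribution on those equal to $x^k$. These weights are positive and satisfy the moment constraint at $\theta$. Since the $g(x_i,\theta)$ affinely span $\R^p$, we have $W_n(\theta)<\infty$. By convexity, the Kullback--Leibler divergence of these weights from the uniform weights is at most
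\[
\varepsilon_k:=C\log\{2/p_x(x^k)\}/\mu_k,
\]
and $\varepsilon_k\to0$ by hypothesis.

The ETEL weights have no larger divergence, so Pinsker's inequality gives $\sum_i|\omega_i-1/n|\le\sqrt{2\varepsilon_k}$. Equal observations have equal weights. Hence $|n\omega_i-1|\le C\sqrt{\varepsilon_k}$ whenever $x_i$ is one of the $x_{(j)}$. Taking logarithms of ratios of these weights and using affine independence, we find that the multiplier satisfies $\|\lambda\|\le C\sqrt{\varepsilon_k}$. Finally, $\lambda$ minimizes the dual objective, so
\[
\frac{W_n(\theta)}n=\log\Big\{\frac1n\sum_ie^{\lambda\cdot g(x_i,\theta)}\Big\}-\lambda\cdot\bar g_n(\theta)\le-\lambda\cdot\bar g_n(\theta)\le C\sqrt{\varepsilon_k}.
\]
As $k$ is arbitrary, the first claim follows. Since $W_n^*\ge0$, condition \eqref{eq:sep} fails at radius $\delta/2$.
\end{proof}

\end{document}
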